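\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\trho}{\tilde\rho}

\title{The critical isotherm and a universal equation of state for a class of quantum spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We add a longitudinal field $\epsilon$ to the finite-range, translation invariant spin chains which are quadratic in Fermi operators with real couplings. The resulting chains are no longer quadratic. Under a symmetry condition on the Fisher--Hartwig data of the critical chain, we prove that the ground state magnetisation is of order $\epsilon^{1/\delta}$, where $\delta$ is given by an explicit formula, whenever this formula gives $1<\delta<\infty$. In particular $\delta=15$ in the Ising class, $\delta=7$ in the XX class, and $\delta=2z+1$ at a ferromagnetic saturation point with dynamic exponent $z$. Suppose further, as is true in these three classes, that all Fermi points have the same order and the same jump, and that the spin has scaling dimension less than one. We then prove Widom's scaling hypothesis for the field-dependent part of the ground state energy, and we prove that the scaling function is universal. No correlation inequality or probabilistic representation is used.
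\end{abstract}

Close to a continuous phase transition, the order parameter is expected to be a homogeneous function of the symmetry-breaking field and of the distance from the transition \cite{bwidom}. This function, the equation of state, should be shared by all the members of a universality class. At the critical point it reduces to a power law, the critical isotherm, whose exponent is called $1/\delta$. Proofs of such statements are scarce, because exactly solvable lattice models rarely remain solvable in a field.

Hutchinson, Keating and Mezzadri \cite{hkm} proposed the spin chains which are quadratic in Fermi operators \cite{lsm,km} as a setting in which universality can be proved. They obtained the gap, correlation length and dynamic exponents from the spectrum, and the decay of correlators from the generalised Fisher--Hartwig theorem \cite{dik}. The calculation of the correlators was amended in \cite{hj} and extended to anisotropic chains in \cite{jv}. In all of these papers the field conjugate to the order parameter is zero. That field is a sum of semi-infinite strings of Fermi operators, and it takes the Hamiltonian out of the solvable class.

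The closest rigorous results in a non-zero field concern the classical nearest-neighbour Ising model in the plane. Camia, Garban and Newman proved that $\delta=15$ \cite{cgn1} and constructed the scaling limit in a field \cite{cgn2}. Camia, Jiang and Newman showed that the critical isotherm has a limiting amplitude \cite{cjn}. These proofs rest on the random-cluster representation and on ferromagnetic correlation inequalities. The nearest-neighbour quantum Ising chain has a similar structure, but none is known for a general quadratic chain, whose couplings may have any signs. For weak perturbations of the classical model, universality has been proved for energy correlations \cite{ggm} and, in a recent preprint, for spin correlations \cite{openai}, in both cases at zero field. The Ising equation of state has been studied by field theory \cite{fz}, and its universality has been tested numerically \cite{mdbb}. Field theory also predicts the exponents of the XX chain in an in-plane field \cite{dko}. We know of no earlier proof of that prediction, even for nearest-neighbour couplings.

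Here we determine $\delta$ for critical quadratic chains which satisfy a symmetry condition, called (U) below, and for which an explicit number $\kappa$ lies between $0$ and $1/2$ (Theorem~\ref{thm:delta}). Multicritical points with several different dynamic exponents are included. When all Fermi points are of the same type and the spin has dimension less than one, we prove that the equation of state has a scaling limit which depends only on the behaviour of the dispersion relation at the Fermi points and on the common jump (Theorem~\ref{thm:eos}). The chains are described in Section~\ref{sec:class} and the results in Section~\ref{sec:results}. In Section~\ref{sec:spin} we write the spin operator in terms of a Wiener--Hopf factor. This is an instance of the known normal-ordered form of a Bogoliubov transformation \cite{ruij,palmer}. In Section~\ref{sec:cost} we use it to show that in every translation invariant state, Gaussian or not, the magnetisation is at most a constant times the $\kappa$th power of the excess energy. In Section~\ref{sec:univ} we turn a ground state of one chain into a trial state for another chain at a larger scale. The decomposition into scales and the map between lattices are related in spirit to the wavelet renormalisation of free fermions \cite{haeg,os}.

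\section{Quadratic spin chains in a longitudinal field}
\label{sec:class}

Let $t_k$, $k\in\mathbb{Z}$, be real numbers, finitely many and at least one of which are non-zero. We study the spin-1/2 chain
\begin{equation}
H=-\sum_{n}\Big[\sum_{k\geq1}\big(t_k\,\sigma^x_n\sigma^x_{n+k}+t_{-k}\,\sigma^y_n\sigma^y_{n+k}\big)\prod_{l=n+1}^{n+k-1}\sigma^z_l-t_0\,\sigma^z_n+\epsilon\,\sigma^x_n\Big],
\label{ham}
\end{equation}
whose \emph{symbol} is
\begin{equation}
f(\theta)=\sum_k t_k e^{i(k-1)\theta},\qquad \theta\in\mathbb{R}/2\pi\mathbb{Z}.
\end{equation}
We write $H_0$ for \eqref{ham} with $\epsilon=0$. It is the general finite-range Hamiltonian in the $U(N)$ class of \cite{hkm}. The orthogonal and symplectic classes can be viewed as half-line chains with a bulk of this form \cite{hj}, and boundary terms do not affect the energy per site.

Let $e(f,\epsilon)$ be the ground state energy per site. It is the minimum of the energy density over translation invariant states on the quasi-local spin algebra $\fA$, and by a \emph{ground state} we shall mean a minimiser. Our subject is
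\begin{equation}
W(f,\epsilon)=e(f,0)-e(f,\epsilon).
\end{equation}
This is an even, convex, non-negative function of $\epsilon$. The magnetisation $\rho(\sigma^x_0)$ of any ground state $\rho$ lies between its left and right derivatives.

It is convenient to use the fermions which describe domain walls. We identify $u\in\ell^2(\mathbb{Z})$ with the function $u(\theta)=\sum u_ne^{in\theta}$, and $\int$ stands for integration over the circle against $d\theta/2\pi$. Functions of $\theta$ act by multiplication. The word \emph{real}, applied to a vector or an operator, and the transpose $^T$ refer to the standard basis of $\ell^2(\mathbb{Z})$. On the fermionic Fock space, with vacuum $\Omega$, put
\[
d(u)=\sum u_nd_n,\qquad d^*(u)=\sum u_nd^*_n,\qquad A=d^*+d,\qquad B=d^*-d,
\]
and let $\Gamma(D)$ act as $D\otimes\dots\otimes D$ on each sector of fixed particle number. Let $S_n$ be the operator equal to $-1$ on the sites $l\geq n$ and to $+1$ on the others. Write $S=S_0=1-2P$ and $P^\perp=1-P$. Then
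\begin{equation}
\sigma^x_n=\Gamma(S_n),\qquad \sigma^z_n=-A_nB_{n-1}
\end{equation}
defines a representation of $\fA$, which is faithful because $\fA$ is simple. In it $\sigma^x_n\sigma^x_{n+1}=A_nB_n$. Thus $\fA$ is the closed span of the even monomials in Fermi operators and of their products with $\sigma^x_0$. Multiplying out the strings gives
\begin{equation}
H_0=-\sum_{n,k}t_kA_nB_{n+k-1},
\end{equation}
so the energy density of $H_0$ is $-A_0B(f)$. Whenever we use the Cauchy--Schwarz inequality, we first extend the state from $\fA$ to all bounded operators.

With $g=f/|f|$, the quasi-particles of \cite{lsm} are annihilated by
\begin{equation}
\eta(u)=\tfrac12\big(A(u)-B(gu)\big),\qquad [H_0,\eta(u)]=-2\eta(|f|u).
\end{equation}
A translation invariant state $\rho$ has an occupation function $0\leq n_\rho\leq1$, defined by $\rho(\eta(u)^*\eta(u))=\int n_\rho|u|^2$. For every bounded, real-valued, even function $\phi$,
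\begin{equation}
\rho\big(A_0B(g\phi)\big)=\int\phi\,(1-2n_\rho).
\label{occ}
\end{equation}
Indeed, the terms with two annihilation or two creation operators drop out, because $\rho(\eta_0\eta_n)$ is odd in $n$. Hence $e(f,0)=-\int|f|$, and
\begin{equation}
W(f,\epsilon)=\max_\rho\big\{\epsilon\rho(\sigma^x_0)-\cE(\rho)\big\},\qquad \cE(\rho)=2\int|f|\,n_\rho ,
\label{var}
\end{equation}
where the maximum is over translation invariant states. We call $\cE(\rho)$ the \emph{excess energy}.

\section{Critical exponents and the equation of state}
\label{sec:results}

Suppose that $H_0$ is critical, so that $f$ has zeros $\theta_1,\dots,\theta_L$ on the circle, with $L\geq1$. The order $z_j$ of the zero $\theta_j$ is the dynamic exponent at that Fermi point. The zeros are symmetric, and we define $\bar\jmath$ by $\theta_{\bar\jmath}=-\theta_j$.

A \emph{phase} of $f$ is a real-valued function $\psi$, continuous away from the zeros, with $g=e^{i\psi}$. Its jumps are
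\[
\beta_j=\frac{\psi(\theta_j-0)-\psi(\theta_j+0)}{2\pi}\in\frac{z_j}{2}+\mathbb{Z}.
\]
By changing the phase we can shift the $\beta_j$ by any integers with sum zero. The phases therefore correspond to the Fisher--Hartwig representations of $g$. Put
\begin{equation}
\kappa=\min_\psi\ \sum_{j=1}^L\frac{\beta_j^2}{2(z_j+1)}.
\label{kappa}
\end{equation}
We shall assume that
\begin{equation}
\text{the minimum in \eqref{kappa} is attained by a phase with }\psi(-\theta)=-\psi(\theta).
\tag{U}
\end{equation}
This condition selects chains whose natural order is uniform, like the field in \eqref{ham}. Staggered fields are covered by the substitution $\sigma^{x,y}_n\to(-1)^n\sigma^{x,y}_n$, which replaces $f(\theta)$ by $-f(\theta+\pi)$.

We write $a\lesssim b$ if $a\leq Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\begin{theorem}
\label{thm:delta}
Let $f$ be a critical symbol satisfying {\rm(U)}, and let $\rho_\epsilon$ be any ground state of \eqref{ham}. If $0<\kappa<1/2$, then as $\epsilon\downarrow0$
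\begin{equation}
W(f,\epsilon)\asymp\epsilon^{1/(1-\kappa)},\qquad \rho_\epsilon(\sigma^x_0)\asymp\epsilon^{1/\delta},\qquad \delta=\frac1\kappa-1 .
\end{equation}
If $\kappa>1/2$, then $W(f,\epsilon)=O(\epsilon^2)$ and $\rho_\epsilon(\sigma^x_0)=O(\epsilon)$.
\end{theorem}

Fix an odd minimising phase. It can be written as
\begin{equation}
\psi(\theta)=2\operatorname{Im}\Big[V(\theta)+\sum_j\beta_j\log\big(1-e^{i(\theta-\theta_j)}\big)\Big],\qquad V(\theta)=\sum_{n\geq1}c_ne^{in\theta}.
\label{psi}
\end{equation}
The $c_n$ are real, and they decay exponentially because $\psi'=\operatorname{Im}(f'/f)$ continues analytically across the zeros. The normalisation of the spin will be
\begin{equation}
Z_f=\exp\Big(-\frac12\sum_{n\geq1}nc_n^2+\sum_j\beta_j\operatorname{Re}V(\theta_j)\Big)\prod_{j<j'}\big|e^{i\theta_j}-e^{i\theta_{j'}}\big|^{\beta_j\beta_{j'}}.
\label{Z}
\end{equation}

For the second theorem we assume that
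\begin{equation}
\begin{gathered}
\text{all $z_j$ equal $z$, some odd phase has all $\beta_j$ equal to $\beta$,}\\
\text{and }\ 0<\Delta<1,\ \text{ where }\ \Delta=L\beta^2/2.
\end{gathered}
\tag{H}
\end{equation}
Such a phase is automatically minimising. So (U) holds and $\kappa=\Delta/(z+1)<1/2$. The number $\Delta$ is the scaling dimension of the spin. We approach the critical point along
\begin{equation}
f_\ell=f+\sum_{a=1}^z\ell^{-a}f^{[a]},\qquad \ell\to\infty,
\label{family}
\end{equation}
where $f^{[a]}$ is any trigonometric polynomial with real coefficients which vanishes to order at least $z-a$ at every $\theta_j$. For $z=1$ this allows an arbitrary direction in the space of couplings. By Taylor's theorem there are polynomials $p_j$ of degree $z$, with leading coefficients $v_j=|f^{(z)}(\theta_j)|/z!$, such that
\begin{equation}
f_\ell(\theta_j+y)=e^{i\psi(\theta_j+0)}\,\ell^{-z}p_j(\ell y)+O\big((|y|+\ell^{-1})^{z+1}\big).
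\label{taylor}
\end{equation}
The \emph{scaling data} of the family are $\beta$, the polynomials $p_1,\dots,p_L$, and the pairing $j\mapsto\bar\jmath$.

\begin{theorem}
\label{thm:eos}
Let $f$ satisfy {\rm(H)} and let $f_\ell$ be as in \eqref{family}. For every $h\in\mathbb{R}$ the limit
\begin{equation}
\Phi(h)=\lim_{\ell\to\infty}\ \ell^{z+1}\,W\big(f_\ell,\ h\,\ell^{\Delta-z-1}/Z_f\big)
\label{Phi}
\end{equation}
exists and is finite. Two families with the same scaling data have the same function $\Phi$.
\end{theorem}

By convexity, $\ell^\Delta\rho(\sigma^x_0)/Z_f\to\Phi'(h)$ for any choice of ground states, at every $h$ where $\Phi$ is differentiable. Now take $f_\ell=f$, and suppose for simplicity that all $v_j$ equal $v$. Since $W(cf,c\epsilon)=cW(f,\epsilon)$ and $Z_{cf}=Z_f$ for $c>0$, the two theorems give
\begin{equation}
W(f,\epsilon)\sim C_*\,v\Big(\frac{Z_f\epsilon}{v}\Big)^{1/(1-\kappa)},\qquad
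\rho_\epsilon(\sigma^x_0)\sim\frac{C_*Z_f}{1-\kappa}\Big(\frac{Z_f\epsilon}{v}\Big)^{1/\delta}
\label{amp}
\end{equation}
as $\epsilon\downarrow0$. The constant $C_*>0$ depends only on $z$, $\beta$, $L$ and the pairing.

\subsection{Isotropic chains}

If $t_k=t_{-k}$, which is the case $\gamma=0$ of \cite{hkm}, then $f=e^{-i\theta}\Lambda(\theta)$ with $\Lambda$ real-valued and even, and $\sum\beta_j=-1$.

Suppose that $\Lambda$ has exactly $2R$ zeros, all simple, with $R$ odd, and that $\Lambda(0)>0$. Give $(R+1)/2$ of the pairs $\pm\theta_j$ the jump $-1/2$ and the remaining pairs the jump $+1/2$. This defines an odd phase, so (U) holds and $\kappa=R/8$. Therefore $\delta=7$ for $R=1$ and $\delta=5/3$ for $R=3$, while for odd $R\geq5$ the magnetisation is $O(\epsilon)$. The case $R=1$ is the XX class. It satisfies (H), and if the Fermi points are $\pm\theta_1$, with $0<\theta_1<\pi$, then
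\begin{equation}
W(f,\epsilon)\sim C_{\rm XX}\,|\Lambda'(\theta_1)|^{-1/7}(2\sin\theta_1)^{2/7}\,\epsilon^{8/7},
\end{equation}
with one constant $C_{\rm XX}$ for the whole class.

Suppose instead that $\Lambda\leq0$ has a single zero, of even order $z$, at $\theta=0$. This is a ferromagnetic saturation point, one of the transitions with even dynamic exponent found in \cite{hkm}. Here (H) holds with $\beta=-1$ and $Z_f=1$, and $\delta=2z+1$.

\subsection{Anisotropic chains}

The gapped ferromagnetic phase consists of the symbols with no zeros, winding number zero and $f(0)>0$ \cite{jv}. Such symbols have continuous odd phases. Let $f$ be a limit of such symbols, of bounded range, and suppose that it has $L$ zeros, all simple. Along a subsequence the phases converge to an odd phase of $f$ with all $|\beta_j|=1/2$, which is minimising. So (U) holds at every such point of the phase boundary, and for $L\leq7$
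\begin{equation}
\delta=\frac{16}{L}-1=\frac{8-c}{c},
\end{equation}
where $c=L/2$ is the central charge.

The case $L=1$ is the Ising class, and it satisfies (H). The sign of $\beta$ plays no role, since the automorphism $d_n\mapsto id_n$ fixes $\sigma^x_n$ and replaces $f(\theta)$ by $f(-\theta)$. Theorem~\ref{thm:eos} therefore provides a single function $\Phi_{\rm I}$ such that, for every chain of the class and every direction $f^{[1]}$,
\begin{equation}
\lim_{\ell\to\infty}\ell^2\,W\big(f+\ell^{-1}f^{[1]},\ \ell^{-15/8}h\big)=v\,\Phi_{\rm I}\Big(\frac{f^{[1]}(\theta_1)}{v},\frac{Z_fh}{v}\Big),\qquad v=|f'(\theta_1)|.
\end{equation}
Rescaling $\ell$ shows that $\Phi_{\rm I}(r\tau,r^{15/8}h)=r^2\Phi_{\rm I}(\tau,h)$ for $r>0$. For example, the critical XY chain $t_{\pm1}=(1\pm\gamma)/2$, $t_0=-1$, $0<\gamma\leq1$, has $v=\gamma$ and $Z_f^2=2\gamma^{3/4}/(1+\gamma)$. Further examples are listed in Appendix~\ref{app}.

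\section{The spin operator}
\label{sec:spin}

For a real trace class operator $K$, with trace norm $\|K\|_1$, and a real symmetric contraction $D$, define
\begin{equation}
\cG(K,D)=e^{Q(K)}\,\Gamma(D-K-K^T)\,e^{Q(K)^*},\qquad Q(K)=\sum_{n,l}K_{nl}d^*_nd^*_l .
\end{equation}
The singular value decomposition gives $\|Q(K)\|\leq\|K\|_1$. The identity
\begin{equation}
\Gamma(X+uv^T)=\Gamma(X)+d^*(u)\Gamma(X)d(v)
\label{rankone}
\end{equation}
gives, in the same way, $\|\Gamma(X+K)-\Gamma(X)\|\leq\|\Gamma(X)\|(e^{\|K\|_1}-1)$. It also shows that $\cG(K,D)\in\fA$ if $D-S$ is trace class. Consequently
\begin{equation}
\|\cG(K,D)\|\leq e^{4\|K\|_1},\qquad \|\cG(K',D)-\cG(K,D)\|\leq e^{4\|K\|_1}\big(e^{4\|K'-K\|_1}-1\big).
\label{Gnorm}
\end{equation}
If $U$ is a real contraction, then $\Gamma(U)^*d^*(u)=d^*(U^Tu)\Gamma(U)^*$, and so
\begin{equation}
\Gamma(U)^*\,\cG(K,D)\,\Gamma(U)=\cG(U^TKU,\,U^TDU).
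\label{Gcomp}
\end{equation}
Finally, let $D-S$ be trace class and let $D'-D$ have summable entries. By \eqref{rankone}, the derivative of $\cG$ along the segment from $D$ to $D'$ is $\sum(D'-D)_{nl}\,d_n^*\cG d_l$. The Cauchy--Schwarz inequality then gives, for any state $\rho$,
\begin{equation}
\big|\rho\big(\cG(K,D')-\cG(K,D)\big)\big|\leq e^{4\|K\|_1}\,\sup_n\rho(d_n^*d_n)\sum_{n,l}|D'_{nl}-D_{nl}|.
\label{Gloc}
\end{equation}

Let $b_1,b_2,\dots$ be a real, rapidly decreasing sequence, and put
\[
\log G_+=\sum_{n\geq1}b_ne^{in\theta},\qquad G_-=1/\overline{G_+},\qquad G=G_+G_-=e^{i\varphi}.
\]
Every smooth odd real-valued function $\varphi$ arises in this way. There is an automorphism $\alpha$ of the algebra generated by $\sigma^x_0$ and the $d_n$ such that
\begin{equation}
\alpha(A(u))=A(u),\qquad \alpha(B(u))=B(Gu).
\end{equation}
It is the time-one map of the dynamics generated by a translation invariant quadratic form in the $B_n$, with coefficients proportional to the $b_n$. This dynamics is well defined on $\sigma^x_0$ because the terms which do not commute with $\sigma^x_0$ are absolutely summable. The automorphism preserves $\fA$ and commutes with translations.

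Let $K=G_+^{-1}PG_+-P$. This real operator has the smooth kernel
\begin{equation}
K(\theta,\theta')=\frac{G_+(\theta')/G_+(\theta)-1}{1-e^{i(\theta-\theta')}},
\label{kernel}
\end{equation}
so it is trace class. Its transpose is $G_-^{-1}PG_--P$.

\begin{lemma}
\label{lem:spin}
We have $\alpha^{-1}(\sigma^x_0)=m\,\cG(K,S)$, where $m=\exp\big(-\frac12\sum nb_n^2\big)$.
\end{lemma}

\begin{proof}
The self-adjoint unitary $Y=\alpha^{-1}(\sigma^x_0)$ satisfies $YA(u)Y=A(Su)$ and $YB(u)Y=B(G^{-1}SGu)$. Hence
\[
Yd(u)=\big(d(J_+u)+d^*(J_-u)\big)Y,\qquad J_\pm=\tfrac12(S\pm G^{-1}SG).
\]
The operators $J_\pm$ are real and symmetric, $J_+^2+J_-^2=1$, and $GJ_+=P^\perp GP^\perp-PGP$. Since $G_+^{\pm1}$ preserve the range of $P$ and $G_-^{\pm1}$ preserve that of $P^\perp$,
\begin{align*}
J_+^{-1}&=G_-^{-1}P^\perp G_--G_+^{-1}PG_+=S-K-K^T,\\
J_-J_+^{-1}&=SJ_+^{-1}-1=K-K^T .
\end{align*}
It follows that
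\[
d(v)Y=Yd\big((S-K-K^T)v\big)-d^*\big((K-K^T)v\big)Y .
\]
The operator $\cG(K,S)$ is self-adjoint and satisfies the same relation, because $[d(v),Q(K)]=-d^*((K-K^T)v)$. This relation and its adjoint express each matrix element in terms of matrix elements with two fewer particles. Thus $Y=m\,\cG(K,S)$ with $m=\langle\Omega,Y\Omega\rangle$.

Put $C=K-K^T$. Since $Y$ is unitary,
\[
m^{-2}=\|e^{Q(K)}\Omega\|^2=\det(1+C^TC)^{1/2}=(\det J_+^2)^{-1/2}.
\]
Now $J_+^2=PG^{-1}PGP+P^\perp G^{-1}P^\perp GP^\perp$. By the operator form of the strong Szeg\H{o} theorem \cite{hwidom}, each of these two blocks has determinant $\exp\sum_{n\geq1}n(\log G)_n(\log G)_{-n}=\exp(-\sum nb_n^2)$. This determines $m^2$. The sign follows by continuity along $t\varphi$, $0\leq t\leq1$.
\end{proof}

\section{The energy cost of magnetisation}
\label{sec:cost}

In this section we assume (U) and prove Theorem~\ref{thm:delta}. For each energy $0<E\leq1$ we smooth the jumps of $\psi$ on the corresponding scale and apply Lemma~\ref{lem:spin}.

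\subsection{Smoothing the phase}

Fix $0<\lambda_*\leq1$ such that the arcs $|\theta-\theta_j|\leq2\lambda_*$ are disjoint, and take any $\lambda_0\in[\lambda_*/2,\lambda_*]$. All constants will be independent of $\lambda_0$ and $E$. Let $\lambda_j$ be the largest of the numbers $2^{-i}\lambda_0$, $i\geq0$, with $\lambda_j^{z_j+1}\leq E$. We divide the circle into \emph{pieces} of three kinds, and give each piece $I$ a weight $s_I$.
\begin{itemize}
\item The \emph{cores} are the arcs $|\theta-\theta_j|\leq\lambda_j$. They have $s_I=1$.
\item The \emph{shells} are those arcs $2^{-i-1}\lambda_0<\pm(\theta-\theta_j)\leq2^{-i}\lambda_0$, $i\geq0$, which lie outside the cores. They have $s_I=|I|^{z_j+1}/E$.
\item The \emph{outer arcs} are the $L$ arcs which remain. They have $s_I=1/E$.
\end{itemize}
Then $\sum_Is_I^{-1}\lesssim1$. On shells and outer arcs $|I|\,|f|\asymp s_IE$. On every piece $|I|\asymp\varrho$, where
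\[
\varrho(\theta)=\min_j\big(|\theta-\theta_j|+\lambda_j\big).
\]

Fix a smooth even probability density $\omega$ supported in $[-1,1]$. Put $\omega_\lambda(\theta)=\lambda^{-1}\omega(\theta/\lambda)$ and $\mathcal{L}_\lambda=\omega_\lambda*\log(1-e^{i\theta})$, and choose
\begin{equation}
\log G_+(\theta)=V(\theta)+\sum_j\beta_j\,\mathcal{L}_{\lambda_j}(\theta-\theta_j).
\label{Gplus}
\end{equation}
The coefficients $b_n$ are real because $\beta_{\bar\jmath}=\beta_j$ and $\lambda_{\bar\jmath}=\lambda_j$. The function $\arg(1-e^{i\theta})$ is linear away from $0$, so by \eqref{psi}
\begin{equation}
G=g\quad\text{outside the cores}.
\label{agree}
\end{equation}
We have $\mathcal{L}_\lambda=\log(|\theta|+\lambda)+O(1)$ and $|\partial^a\mathcal{L}_\lambda|\lesssim(|\theta|+\lambda)^{-a}$ for $a\geq1$. Therefore
\begin{equation}
|G_+|\asymp\prod_j\big(|\theta-\theta_j|+\lambda_j\big)^{\beta_j},\qquad |\partial^a\log G_+|\lesssim\varrho^{-a}\quad(a\geq1).
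\label{Gest}
\end{equation}
Inserting the Fourier coefficients of \eqref{Gplus} into the formula for $m$ gives
\begin{align*}
\log m={}&-\frac12\sum nc_n^2+\sum_j\beta_j\,(\omega_{\lambda_j}*\operatorname{Re}V)(\theta_j)\\
&+\frac12\sum_{j,j'}\beta_j\beta_{j'}\big(\omega_{\lambda_j}*\omega_{\lambda_{j'}}*\log|1-e^{i\theta}|\big)(\theta_j-\theta_{j'}).
\end{align*}
With $\log c_\omega=\int_{\mathbb{R}}(\omega*\omega)(x)\log|x|\,dx$, we obtain
\begin{equation}
m=Z_f\,e^{O(\max\lambda_j)}\prod_j(c_\omega\lambda_j)^{\beta_j^2/2}\asymp E^\kappa .
\label{mest}
\end{equation}

\subsection{Projecting out fast modes near the origin}

A state with positive excess energy has excitations somewhere at every scale. We therefore ask only that finitely many modes, concentrated near the origin, be empty. For $N\geq1$, let $\mathcal{V}(E,N)$ be the space of functions which vanish on the cores and are polynomials in $\theta$ of degree less than $\lceil Ns_I^{1/2}\rceil$ on every other piece $I$. This space grows as $E$ decreases and as $N$ increases. The orthogonal projection $\Pi$ onto it is real. For an orthonormal basis $u_i$ of $\mathcal{V}(E,N)$, define the projection
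\[
\sP(E,N)=\prod_i\eta(u_i)\eta(u_i)^*\in\fA .
\]
By \eqref{agree}, $\alpha^{-1}(\eta(u_i))=d(u_i)$. So $\alpha^{-1}(\sP(E,N))=\Gamma(\Pi^\perp)$, where $\Pi^\perp=1-\Pi$.

Choosing Legendre polynomials as the basis, we find $\sum|u_i|^2\lesssim N^2s_I/|I|\asymp N^2|f|/E$ on each shell and outer arc. Since $1-\sP\leq\sum\eta(u_i)^*\eta(u_i)$, every translation invariant state satisfies
\begin{equation}
\rho\big(1-\sP(E,N)\big)\lesssim N^2\,\cE(\rho)/E .
\label{prob}
\end{equation}

Let $K^\flat$ be the operator whose kernel is \eqref{kernel} when both variables lie in cores, and zero otherwise. The next lemma is the only place where the minimality of $\psi$ is used.

\begin{lemma}
\label{lem:trace}
We have $\|K^\flat\|_1\lesssim1$, and $\|\Pi^\perp(K-K^\flat)\Pi^\perp\|_1\leq C_kN^{-k}$ for every $k$.
\end{lemma}

\begin{proof}
We claim that there is a constant $c$ such that, for all pieces $I,I'$ and all $a,a'\geq0$,
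\begin{equation}
|\partial_\theta^a\partial_{\theta'}^{a'}K|\leq C_{a,a'}\,(s_Is_{I'})^c\,|I|^{-a-1/2}|I'|^{-a'-1/2}\quad\text{on }I\times I'.
\label{Kest}
\end{equation}
If $|\theta-\theta'|\leq\varrho(\theta)/2$, then $|I|\asymp|I'|$. Writing $\log G_+(\theta')-\log G_+(\theta)$ as the integral of the derivative, we see from \eqref{Gest} that the left side is $O(|I|^{-1-a-a'})$, as required.

Otherwise $|\theta-\theta'|\gtrsim\max(|I|,|I'|)$. By \eqref{Gest} and the product rule, it is then enough to show that
\[
\frac{(|I||I'|)^{1/2}}{|\theta-\theta'|}\,\Big|\frac{G_+(\theta')}{G_+(\theta)}\Big|\lesssim(s_Is_{I'})^c .
\]
The first factor is bounded. If one of the pieces is an outer arc, the second factor is at most a fixed power of $1/E$, which suffices. A piece attached to $\theta_j$ satisfies $1\lesssim|I|/\lambda_j\lesssim s_I$, and this settles the case of two pieces attached to the same zero. If they are attached to different zeros $\theta_j$ and $\theta_{j'}$, the left side is of order
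\[
|I|^{1/2-\beta_j}|I'|^{1/2+\beta_{j'}}\lesssim(s_Is_{I'})^c\,E^{\,\frac{1/2-\beta_j}{z_j+1}+\frac{1/2+\beta_{j'}}{z_{j'}+1}} .
\]
The exponent of $E$ is exactly the change of the sum in \eqref{kappa} when $\beta_j$ is lowered by one and $\beta_{j'}$ is raised by one. It is non-negative by minimality. This proves \eqref{Kest}.

Rescale $I$ and $I'$ unitarily to $[0,1]$. By \eqref{Kest}, the block $1_IK1_{I'}$ acquires a kernel which is $O((s_Is_{I'})^c)$ in every $C^q$ norm. Extend it to a function of period $2$ in each variable, with comparable $C^{2k+4}$ norm, and expand in a Fourier series. This writes the block as a sum of rank one operators $e^{i\pi nx}\otimes e^{i\pi n'x'}$ with coefficients
\[
O\big((s_Is_{I'})^c(1+|n|)^{-k-2}(1+|n'|)^{-k-2}\big).
\]
In particular, blocks between cores have bounded trace norm.

By Jackson's theorem, $e^{i\pi nx}$ is within $C_k((1+|n|)/\mathsf{d})^k$ of a polynomial of degree less than $\mathsf{d}$. So, unless both pieces are cores,
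\[
\|\Pi^\perp1_IK1_{I'}\Pi^\perp\|_1\leq C_kN^{-k}(s_Is_{I'})^{c-k/2}.
\]
We may assume that $k\geq2c+2$, and then the sum over $I$ and $I'$ is $O(N^{-k})$.
\end{proof}

By Lemma~\ref{lem:spin} and \eqref{Gcomp}, the projection $\sP=\sP(E,N)$ satisfies
\begin{equation}
\alpha^{-1}(\sP\sigma^x_0\sP)=m\,\cG(\Pi^\perp K\Pi^\perp,\,\Pi^\perp S\Pi^\perp).
\label{PXP}
\end{equation}
Lemma~\ref{lem:trace}, \eqref{Gnorm} and \eqref{mest} now give the operator bound
\begin{equation}
\|\sP\sigma^x_0\sP\|\lesssim E^\kappa .
\label{PXPnorm}
\end{equation}
From here on we write $\trho=\rho\circ\alpha$.

\begin{proposition}
\label{prop:main}
Let $\kappa<1/2$ and $0<\vartheta<1$. If $\rho$ is translation invariant and $\cE(\rho)\leq E$, then
\begin{equation}
\big|\rho(\sigma^x_0)-m\,\trho\big(\cG(K^\flat,S)\big)\big|\leq C_\vartheta\,E^\kappa\big(\cE(\rho)/E\big)^{\vartheta/2}.
\end{equation}
In particular $|\rho(\sigma^x_0)|\lesssim E^\kappa$.
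\end{proposition}

\begin{proof}
For projections $\sP'\leq\sP$ and any $Y$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\rho(\sP Y\sP)-\rho(\sP'Y\sP')|\leq2\|\sP Y\sP\|\,\rho(1-\sP')^{1/2}.
\label{CS}
\end{equation}
Let $i_0$ be the largest integer with $2^{i_0}E\leq1$, and put $x=(\cE(\rho)/E)^{1/2}$. Apply \eqref{CS} to each step of
\[
1\geq\sP(2^{i_0}E,1)\geq\dots\geq\sP(2E,1)\geq\sP(E,1)\geq\sP(E,N).
\]
By \eqref{prob} and \eqref{PXPnorm}, with $\sP=\sP(E,N)$,
\begin{equation}
|\rho(\sigma^x_0)-\rho(\sP\sigma^x_0\sP)|\lesssim\cE(\rho)^{1/2}\sum_{i=0}^{i_0}(2^iE)^{\kappa-1/2}+E^\kappa Nx .
\label{tele}
\end{equation}
Since $\kappa<1/2$, the right side is $O(E^\kappa Nx)$.

In \eqref{PXP} we may replace $K$ by $K^\flat$, at a cost $O(E^\kappa N^{-k})$ in norm. The result is $m\,\Gamma(\Pi^\perp)\cG(K^\flat,S)\Gamma(\Pi^\perp)$. By \eqref{CS} and \eqref{prob}, removing the two projections changes its expectation in $\trho$ by $O(E^\kappa Nx)$. The total error is $O(E^\kappa(Nx+N^{-k}))$. Take $N=x^{\vartheta-1}$ and $k\geq\vartheta/(1-\vartheta)$, or let $N\to\infty$ if $x=0$.
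\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $0<\kappa<1/2$. Proposition~\ref{prop:main}, together with the trivial bound when $\cE(\rho)>1$, shows that every translation invariant state obeys
\begin{equation}
|\rho(\sigma^x_0)|\lesssim\cE(\rho)^\kappa .
\end{equation}
So $W\lesssim\epsilon^{1/(1-\kappa)}$ by \eqref{var}.

For the lower bound, take $\rho(Y)=\langle\Omega,\alpha^{-1}(Y)\Omega\rangle$. Its magnetisation is $m\asymp E^\kappa$. By \eqref{agree}, $n_\rho$ vanishes outside the cores, so $\cE(\rho)\lesssim\sum\lambda_j^{z_j+1}\lesssim E$. Choosing $E$ to be a small multiple of $\epsilon^{1/(1-\kappa)}$ gives $W\gtrsim\epsilon^{1/(1-\kappa)}$.

If $\kappa>1/2$, the sum in \eqref{tele} is bounded. Taking $N=1$ and letting $E$ decrease to $\cE(\rho)$, we get $|\rho(\sigma^x_0)|\lesssim\cE(\rho)^{1/2}$ from \eqref{tele} and \eqref{PXPnorm}. Hence $W\lesssim\epsilon^2$.

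In both cases the statement about the magnetisation follows from convexity, which gives $W(f,\epsilon)\leq\epsilon\rho_\epsilon(\sigma^x_0)\leq W(f,2\epsilon)$.
\end{proof}

\section{Universality}
\label{sec:univ}

We now assume (H) and prove Theorem~\ref{thm:eos}. Fix $h\geq0$, put $\epsilon=h\ell^{\Delta-z-1}/Z_f$, and write $\Phi_\ell=\ell^{z+1}W(f_\ell,\epsilon)$. In this section $\ell$ is large, and $g$, $\eta$, $n_\rho$ and $\cE$ refer to the symbol $f_\ell$. The distance from $\theta$ to the nearest zero of $f$ is denoted by $\operatorname{dist}\theta$.

\subsection{The spin operator near the critical point}

Let $\lambda=M/\ell\leq\lambda_*$, where $M$ exceeds a large constant. By a suitable choice of $\lambda_0$, the cores at energy $E=\lambda^{z+1}$ all have radius $\lambda$. For $\operatorname{dist}\theta\geq\lambda/2$, it follows from \eqref{family} that
\begin{equation}
\big|\partial^a(f_\ell/f-1)\big|\lesssim\ell^{-1}(\operatorname{dist}\theta)^{-1-a}\qquad(a\geq0).
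\label{ratio}
\end{equation}
In particular $|f_\ell|\asymp|f|$ there. Fix a smooth even function $\chi$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. To the phase $\varphi$ defined by \eqref{Gplus} we add the smooth odd function
\[
\xi(\theta)=\Big(1-\sum_j\chi\big((\theta-\theta_j)/\lambda\big)\Big)\arg\frac{f_\ell(\theta)}{f(\theta)} .
\]
With this new $\varphi$, \eqref{agree} holds for $f_\ell$.

Use a smooth dyadic partition of unity to split $\xi$ into terms supported within $O(\mu)$ of a zero $\theta_j$, for $\mu=\lambda,2\lambda,4\lambda,\dots$. By \eqref{ratio}, the $a$th derivative of such a term is $O((\ell\mu)^{-1}\mu^{-a})$. Its Fourier coefficients are therefore $O(\ell^{-1}(1+\mu|n|)^{-q})$ for every $q$. The $a$th derivative of its positive-frequency part is
\[
O\big((\ell\mu)^{-1}(\mu+|\theta-\theta_j|)^{-a}\big).
\]
Near the support this follows from the Fourier series, and away from it from the Cauchy integral. Summing over $\mu$, we find that the change $\Xi=\sum_{n\geq1}\Xi_ne^{in\theta}$ in $\log G_+$ satisfies
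\begin{equation}
|\partial^a\Xi|\lesssim M^{-1}\varrho^{-a}\quad(a\geq0),\qquad \sum_n|\Xi_n|+\sup_nn|\Xi_n|\lesssim M^{-1}.
\label{Xi}
\end{equation}
Thus \eqref{Gest} still holds. Since $nb_n$ is bounded, \eqref{mest} becomes
\begin{equation}
m=Z_f(c_\omega\lambda)^\Delta\,e^{O(\lambda+1/M)}.
\label{mest2}
\end{equation}
The proofs of Lemma~\ref{lem:trace} and Proposition~\ref{prop:main} used only the minimality of the $\beta_j$, the size of $|f|$ outside the cores, \eqref{agree}, \eqref{Gest} and $m\asymp E^\kappa$, at the energies $E,2E,4E,\dots$. So they hold for $f_\ell$, with constants independent of $\ell$ and $M$.

Let $\rho$ be a ground state for $(f_\ell,\epsilon)$. Since $W\geq0$, Proposition~\ref{prop:main} gives
\[
\cE(\rho)\leq\epsilon\rho(\sigma^x_0)\lesssim\ell^{-(z+1)(1-\kappa)}\max\big(\cE(\rho),\ell^{-z-1}\big)^\kappa .
\]
Hence
\begin{equation}
\cE(\rho)\lesssim\ell^{-z-1},\qquad 0\leq\Phi_\ell\lesssim1 .
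\label{apriori}
\end{equation}

From now on we fix $\vartheta\in(\Delta,1)$ and take
\begin{equation}
M=\ell^{(1-\Delta)/(z+4)},
\label{M}
\end{equation}
so that $\lambda\leq1/M$. Let $\mathcal{L}=\omega*\log(-ix)$ on the real line, with the principal branch. By \eqref{Gplus} and \eqref{Xi},
\[
\log G_+(\theta_j+\lambda x)=\text{const}+\beta\mathcal{L}(x)+O(1/M)
\]
in every $C^q[-1,1]$. So $\lambda K(\theta_j+\lambda x,\theta_j+\lambda x')$ is within $O(1/M)$, in every $C^q$, of
\[
\mathsf{k}(x,x')=\frac{e^{\beta(\mathcal{L}(x')-\mathcal{L}(x))}-1}{i(x'-x)} .
\]
Between two different cores the rescaled kernel is $O(\lambda)$ in every $C^q$, because $|G_+|\asymp\lambda^\beta$ on all of them. Let $K_\lambda$ be the real operator which has kernel $\lambda^{-1}\mathsf{k}(x,x')$ from each core to itself, and zero elsewhere. The Fourier expansion in the proof of Lemma~\ref{lem:trace} gives $\|K^\flat-K_\lambda\|_1\lesssim1/M$.

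We combine this with Proposition~\ref{prop:main}, \eqref{Gnorm} and \eqref{mest2}. Every translation invariant state with $\cE(\rho)\lesssim\ell^{-z-1}$ has $\cE(\rho)/E\lesssim M^{-2}$, and so satisfies
\begin{equation}
\frac{\ell^\Delta\rho(\sigma^x_0)}{Z_f}=(c_\omega M)^\Delta\,\trho\big(\cG(K_\lambda,S)\big)+O(M^{\Delta-\vartheta}).
\label{spinform}
\end{equation}

\subsection{Fast modes in a ground state}

Two chains with the same scaling data have unrelated dispersion relations away from the Fermi points. The next lemma shows that a ground state has a negligible share of its excess energy there.

\begin{lemma}
\label{lem:fast}
If $\rho$ is a ground state for $(f_\ell,\epsilon)$, then
\[
\int_{\operatorname{dist}\theta\geq1/M}n_\rho\lesssim\ell^{-z-1}M^{-1}.
\]
\end{lemma}

\begin{proof}
A translation invariant state which minimises the energy density satisfies $\rho(O^*[H,O])\geq0$ for every local $O$ \cite{bkr}. We apply this to $O=A(\zeta)\eta(u)$, which exchanges a fast quasi-particle for a slow one.

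Here $0\leq u\leq1$ is a cutoff, smooth on the scale $1/M$, equal to $1$ for $\operatorname{dist}\theta\geq1/M$ and to $0$ for $\operatorname{dist}\theta\leq1/(2M)$. On its support $|f_\ell|\geq cM^{-z}$ for some $c>0$. The real unit vector $\zeta$ is also smooth on the scale $1/M$, and is supported in $\operatorname{dist}\theta\leq c'/M$. We choose the constant $c'$ so small that $\|f_\ell\zeta\|\leq cM^{-z}/2$.

The Fourier coefficients of $u$, $gu$ and $\zeta$ are $O(M^3(1+|n|)^{-3})$. Conjugation by $\sigma^x_n$ applies $S_n$ to each of these vectors, and $O$ is unchanged if all three change sign. Therefore
\[
\sum_n\|[\sigma^x_n,O]\|\lesssim M^3 .
\]
The same decay shows, by truncating the vectors, that the ground state inequality holds for $O$.

Put $\mathcal{N}=\rho(O^*O)=\int u^2n_\rho$. We have $A(\zeta)^2=1$ and $[H_0,A(\zeta)]=2B(f_\ell\zeta)$. The inequality therefore gives
\[
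2\int|f_\ell|u^2n_\rho\leq2\|f_\ell\zeta\|\,\mathcal{N}+C\epsilon M^3\mathcal{N}^{1/2},
\]
and so $\mathcal{N}\lesssim\epsilon^2M^{2z+6}$. Since $\epsilon^2\lesssim\ell^{-z-1}\ell^{-2(1-\Delta)}$, the lemma follows from \eqref{M}.
\end{proof}

\subsection{Moving a state from one chain to another}

Consider a second family with the same scaling data, possibly equal to the first. From now on primes refer to this family. Choose real-valued functions $\chi_j\in C_c^\infty(\mathbb{R})$, equal to $1$ near $0$, such that
\[
\chi_{\bar\jmath}(y)=\chi_j(-y),\qquad \sum_j\sum_{n\in\mathbb{Z}}\chi_j(\theta-\theta_j+2\pi n)^2=1 .
\]
Let $r_0>1$ be so large that for $r\geq r_0$ the sets $\theta_j'+r^{-1}\operatorname{supp}\chi_j$ lie in disjoint proper arcs.

\begin{proposition}
\label{prop:comp}
There are constants $C,c>0$ such that $\Phi'_{r\ell}\geq\Phi_\ell-C\ell^{-c}$ for all large $\ell$ and all $r\in[r_0,r_0^2]$.
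\end{proposition}

\begin{proof}
For the second chain we use $\ell'=r\ell$, the same $M$, and cores of radius $\lambda'=\lambda/r$. Formula \eqref{spinform} holds for it as well.

\emph{The trial state.} Define a real isometry $U$ of $\ell^2(\mathbb{Z})$ by
\begin{equation}
(Uu)(\theta'_j+y/r)=r^{1/2}\chi_j(y)\,u(\theta_j+y),\qquad y\in\operatorname{supp}\chi_j,
\end{equation}
with $Uu=0$ elsewhere. Its matrix entries are
\[
U_{nl}=r^{-1/2}\sum_je^{i(l\theta_j-n\theta'_j)}\int_{\mathbb{R}}\chi_j(y)e^{iy(l-n/r)}\frac{dy}{2\pi},
\]
and they decay faster than any power of $|l-n/r|$. Put $\bar n=\lfloor n/r\rfloor$. Since $U^TS_nU-S_{\bar n}=U^T(S_nU-US_{\bar n})$, we have, uniformly in $n$,
\begin{equation}
\sum_{l,l'}\big|(U^TS_nU-S_{\bar n})_{ll'}\big|\lesssim1 .
\label{string}
\end{equation}

The algebra $\fA$ is the closed span of the products $d^*\cdots d^*\,Y\,d\cdots d$ with an even number of Fermi factors and $Y\in\{1,\Gamma(S)\}$. So, by \eqref{string} and \eqref{rankone}, the positive unital map $Y\mapsto\Gamma(U)^*Y\Gamma(U)$ sends $\fA$ into itself. Let $\rho$ be a ground state for $(f_\ell,\epsilon)$. Compose $\trho$ with this map, average the resulting state over translations in longer and longer intervals, and let $\trho'$ be a weak-$*$ limit point. Our trial state for the second chain is $\rho'=\trho'\circ(\alpha')^{-1}$. It is translation invariant.

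\emph{Its energy.} Define a function $q$, with $|q|\leq2$, by
\[
\trho\big(A(u)B(v)\big)=\int\big(1-q(\theta)\big)\,u(-\theta)v(\theta),
\]
and put $F=e^{-i\varphi}f_\ell$. Then
\begin{equation}
\cE(\rho)=\int\big(|F|-F+Fq\big),
\label{Eq}
\end{equation}
and the same formula holds with primes.

The operator $A(u)B(v)-\sum u_nv_n$ is normal ordered. Compressing it by $\Gamma(U)$ therefore replaces $u,v$ by $U^Tu,U^Tv$, where
\[
(U^Tv)(\theta)=r^{-1/2}\sum_{(j,y):\ \theta_j+y\equiv\theta}\chi_j(y)\,v(\theta'_j+y/r).
\]
Translate $u$ and $v$ by $n$. In the product $(U^Tu)(-\theta)(U^Tv)(\theta)$, each cross term between different pairs $(j,y)$ is multiplied by the $n$th power of a unimodular number other than $1$. These terms disappear on averaging. Hence
\[
q'(\theta'_j+y/r)=\chi_j(y)^2\,q(\theta_j+y),
\]
and $q'=0$ elsewhere. Since $\chi_j=1$ near $0$, this correspondence matches cores with cores, and their complements with each other.

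In a core, the definition of $\varphi$ and \eqref{taylor} give
\[
\varphi(\theta_j+y)=\psi(\theta_j+0)+2\pi\beta\int_{y/\lambda}^1\omega(x)\,dx+\big(1-\chi(y/\lambda)\big)\arg\frac{p_j(\ell y)}{(\ell y)^z}+O(\lambda).
\]
The quantities $y/\lambda$ and $\ell y$ are unchanged by $(y,\lambda,\ell)\mapsto(y/r,\lambda',\ell')$. Using \eqref{taylor} again, we find
\[
r^zF'(\theta'_j+y/r)=F(\theta_j+y)+O(\lambda^{z+1}),\qquad|y|\leq\lambda .
\]
By \eqref{Eq}, the cores thus contribute $O(\lambda^{z+2})$ to $r^{z+1}\cE'(\rho')-\cE(\rho)$.

Outside the cores $F=|f_\ell|$ and $F'=|f'_{r\ell}|$. The remaining contribution is therefore $\int\phi\,q$, where $\phi$ vanishes on the cores and elsewhere equals
\[
\phi(\theta)=\sum_{(j,y):\ \theta_j+y\equiv\theta}\chi_j(y)^2\,r^z\big|f'_{r\ell}(\theta'_j+y/r)\big|-|f_\ell(\theta)| .
\]
This function is even and bounded, so $\int\phi\,q=2\int\phi\,n_\rho$ by \eqref{occ} and \eqref{agree}. Where $\operatorname{dist}\theta\leq1/M$ we have $|\phi|\lesssim|f_\ell|/M$ by \eqref{taylor}. Elsewhere we use Lemma~\ref{lem:fast}. Together with \eqref{apriori} and \eqref{M}, this gives
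\begin{equation}
(r\ell)^{z+1}\cE'(\rho')=\ell^{z+1}\cE(\rho)+O(1/M).
\label{Ecomp}
\end{equation}
In particular \eqref{spinform} applies to $\rho'$.

\emph{Its magnetisation.} Let $T$ be the shift, that is, multiplication by $e^{i\theta}$. The translate of $\cG(K'_{\lambda'},S)$ by $n$ is $\cG(T^nK'_{\lambda'}T^{-n},S_n)$. By \eqref{Gcomp}, its compression is
\[
\cG\big(U^TT^nK'_{\lambda'}T^{-n}U,\ U^TS_nU\big).
\]
The first argument maps each core to itself and vanishes elsewhere. At $(\theta_j+y_1,\theta_j+y_2)$ its kernel is
\[
\lambda^{-1}\mathsf{k}(y_1/\lambda,y_2/\lambda)\,e^{i(y_1-y_2)n/r}.
\]
Since $|n/r-\bar n|\leq1$, it differs from $T^{\bar n}K_\lambda T^{-\bar n}$ by $O(\lambda)$ in trace norm.

The second argument need not be close to $S_{\bar n}$, but the state $\trho$ is dilute. By \eqref{agree} and \eqref{apriori},
\[
\trho(d_l^*d_l)\lesssim\lambda+\lambda^{-z}\cE(\rho)\lesssim\lambda .
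\]
So \eqref{Gloc} and \eqref{string} allow us to replace $U^TS_nU$ by $S_{\bar n}$, at a cost $O(\lambda)$ in the expectation. We are left with a translate of $\cG(K_\lambda,S)$. As $\trho$ is translation invariant, averaging over $n$ gives
\[
\trho'\big(\cG(K'_{\lambda'},S)\big)=\trho\big(\cG(K_\lambda,S)\big)+O(\lambda).
\]
Applying \eqref{spinform} to both chains, we obtain
\begin{equation}
\frac{(r\ell)^\Delta\rho'(\sigma^x_0)}{Z_{f'}}=\frac{\ell^\Delta\rho(\sigma^x_0)}{Z_f}+O(M^{\Delta-\vartheta}).
\label{Mcomp}
\end{equation}

Finally, \eqref{var}, \eqref{Ecomp} and \eqref{Mcomp} give
\[
\Phi'_{r\ell}\geq h\,\frac{(r\ell)^\Delta\rho'(\sigma^x_0)}{Z_{f'}}-(r\ell)^{z+1}\cE'(\rho')=\Phi_\ell+O(M^{\Delta-\vartheta}).
\]
By \eqref{M}, the error is a negative power of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eos}]
Since $W$ is even in the field, we may take $h\geq0$. First let the two families be equal. Every $r\geq r_0$ is a product of numbers in $[r_0,r_0^2]$. When Proposition~\ref{prop:comp} is iterated along such a product, the errors are dominated by a geometric series. So
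\[
\Phi_{r\ell}\geq\Phi_\ell-C\ell^{-c}\qquad\text{for all }r\geq r_0 .
\]
Letting $r\to\infty$ and then $\ell\to\infty$ gives $\liminf\Phi_\ell\geq\limsup\Phi_\ell$. The limit is finite by \eqref{apriori}.

For two families with the same scaling data, Proposition~\ref{prop:comp} shows that the limit for the second is at least the limit for the first. Exchanging their roles gives equality.
\end{proof}

The Fisher--Hartwig representations of the symbol therefore control more than the correlators of the solvable chain. Once each jump is weighted by its dynamic exponent, they also fix the response to a field which breaks solvability. Several questions are not settled here. We have not treated the marginal case $\kappa=1/2$, nor chains which violate (U), such as isotropic chains with even $R$, for which the natural field is modulated. The method does not compute $\Phi$, and it gives no lower bound on the energy gap in a field.

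\begin{appendices}
\section{Universality classes}
\label{app}

Table~\ref{tab} lists critical points which satisfy (U). In the last two rows the odd phase is the principal argument of the first factor.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{l c c c c}
\hline\hline
Critical point & Orders $z_j$ & $\kappa$ & $\delta$ & (H) holds\\
\hline\hline
Ising class & $1$ & $1/16$ & $15$ & yes\\
XX class & $1,1$ & $1/8$ & $7$ & yes\\
Isotropic, $R=3$, $\Lambda(0)>0$ & six simple zeros & $3/8$ & $5/3$ & no\\
Boundary of the ferromagnet & $L\leq7$ simple zeros & $L/16$ & $16/L-1$ & if the $\beta_j$ agree\\
Ferromagnetic saturation & $z$ even & $1/(2z+2)$ & $2z+1$ & yes\\
$(1-e^{-i\theta})(2-2\cos\theta)^{(z-1)/2}$ & $z$ odd & $1/(8z+8)$ & $8z+7$ & yes\\
$(1-e^{-2i\theta})(2-2\cos\theta)$ & $3,1$ & $3/32$ & $29/3$ & no\\
\hline
\end{tabular}
\caption{Exponents given by Theorem~\ref{thm:delta}. Where (H) holds, Theorem~\ref{thm:eos} also gives a universal scaling function.}
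\label{tab}
\end{table}
\end{appendices}

\end{document}
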